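# The strength of averaged timing constraints in intermodal routing on random timetables

Claude

*Autonomous unpublished manuscript*

**Abstract** The compact model of Ayar and Yaman for routing over scheduled services has one timing constraint per seaport and commodity. Its linear programming relaxation only asks that cargo arrive before it departs on average. We determine what this loses on a random timetable with $n$ seaports, uniform cutoff times and costs, and at least about $(\ln n)^2$ services per seaport. We consider one commodity, without travel times, stocking costs or binding capacities. With high probability, and in suitable units, the optimal route costs $(1/4+o(1))(\ln n)^2$. The bound of the compact model is $\Theta((\ln n)^{3/2})$, with or without the valid inequalities of Ayar and Yaman. We then allow $d$ timing constraints per seaport, each averaging a nondecreasing function of time that is common to all seaports and chosen before the timetable is drawn. For every fixed $d$, the best possible bound is $\Theta((\ln n)^{2-2^{-d}})$. It is attained by rounding the times down to nested grids.

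**Keywords** Intermodal routing · Scheduled services · Linear programming bounds · Random temporal graphs

## 1 Introduction

Cargo that travels on scheduled services must reach each seaport before the cutoff time of its next service. An integer programming model can enforce this by expanding the network in time, or by comparing an arrival time with a cutoff time at each seaport. The second approach gives a much smaller model. In its linear programming relaxation, however, both times become averages, and cargo that leaves too early can be offset by cargo that leaves late.

Ayar and Yaman [2] give a model of each kind, the compact model *M1* and the time-space model *M2*. They strengthen *M1* to a model *M1T* by variable fixing and valid inequalities, and prove that the bound of *M2* is at least that of *M1T*. On their randomly generated network with loose capacities, the duality gaps are about 15% for the compact model, 7–10% after strengthening, and at most 0.03% for the time-space model.

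In this paper, we ask how much of the cost of a timetable is visible to averaged constraints, and how much more each additional constraint can reveal. We answer both questions up to constant factors for one commodity on a random timetable, with zero travel times, zero stocking costs and ample capacities.

Let $L=\ln n$, where $n$ is the number of seaports. In our units, the optimal cost is $(1/4+o(1))L^2$ with high probability. We prove that the bounds of *M1* and *M1T* are both of order $L^{3/2}$. Hence their relative gaps tend to 100%, and the valid inequalities gain at most a constant factor.

The timing constraint remains valid if all times are passed through a nondecreasing function, which we call a *clock*. We show that one additional constraint per seaport, written with a clock that rounds times down, raises the bound to order $L^{7/4}$. With a fixed number $d$ of clocks, we reach order $L^{2-2^{-d}}$. Our main contribution is the proof that no $d$ clocks do better, if they are common to all seaports and chosen independently of the timetable. This holds even when the valid inequalities are added.

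Below, we review the work on random paths and then the work on aggregated models.

Janson [13] determines the cost of a shortest path in a complete graph with random costs and no timetable. In our units, it is about $L$. Casteigts et al. [8] find the thresholds for reachability in random temporal graphs. Broutin et al. [6] determine the number of arcs on shortest and longest time feasible paths, and Burova et al. [7] treat a block model. These temporal studies involve neither arc costs nor relaxations. Frieze and Tkocz [11] study random shortest paths with a budget on a second additive weight, and Bennett et al. [4] study color constraints. Frieze and Pegden [10] separate the Held–Karp bound from the optimal tour length on random points by a constant factor.

Aggregating the constraints of a dynamic program amounts to restricting its value functions to combinations of basis functions; see Schweitzer and Seidmann [16] and de Farias and Van Roy [9]. Our clocks are such basis functions. Boland et al. [5] obtain relaxations from time-space networks with coarsened times. In contrast, a rounded clock adds one constraint per seaport and no variables, however fine its grid is.

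The closest studies to ours are [2], which supplies the models, and [11]. The first moment calculation behind the constant $1/4$ is of the same kind as in [11], with waiting time in the role of the second weight, and we regard that part as an adaptation. We know of no earlier asymptotic analysis of the bounds of the compact models.

Section 2 defines the random instances and determines their optimal cost. The models are given in Sect. 3, and the rounded clocks are analyzed in Sect. 4. Section 5 contains two geometric results on arbitrary clocks. In Sect. 6, we use them to prove the upper bound and compare the models. Section 7 lists some open questions.

## 2 Problem definition and optimal cost

The seaports are $1,\dots,n$. Each service $a$ goes from one seaport to another and has a cutoff time $l_a$ and a cost $c_a$. As is usual for random temporal graphs, travel times are zero, so the service also arrives at time $l_a$.

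Let $\Lambda=\Lambda(n)\ge L^2$. Independently for each ordered pair of distinct seaports, the pairs $(l_a,c_a)$ of its services form a Poisson process of intensity $1/n$ on $[0,1]\times[0,\Lambda]$. Thus a seaport has about $\Lambda$ outgoing services, and about one of them per unit of cost. The distribution is invariant under *time reversal*, which reverses every service and replaces $l_a$ by $1-l_a$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

A commodity of unit volume is released at seaport 1 at time 0 and is due at seaport 2 at time 1. In the terms of [2], the only truck connections go from the origin to seaport 1 and from seaport 2 to the destination, and they take no time and cost nothing. Stocking is free and capacities do not bind.

A walk is *time feasible* if its cutoff times are nondecreasing. A *route* is a time feasible simple path from 1 to 2, and $OPT$ is the least cost of a route. For a model $M$, let $LP(M)$ be the optimal value of its linear programming relaxation. Deleting a cycle from a time feasible walk keeps it time feasible. Since *M2* is here a shortest path problem, we have $LP(M2)=OPT$.

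**Proposition 1** *Whp, $OPT=(1/4+o(1))L^2$.*

*Proof* Fix $0<\delta<1/20$. The expected number of routes of cost at most $z$ is at most
$$\sum_{k\ge1}n^{k-1}\,n^{-k}\,\frac1{k!}\,\frac{z^k}{k!}\le \frac{e^{2\sqrt z}}{n}.$$
For $z=(1-\delta)^2L^2/4$, this is $n^{-\delta}$. This gives the lower bound.

For the upper bound, fix an integer $r$ such that $m=r^{2r}/(r!)^2\ge4e^{(2-\delta)r}$. Divide $[\delta,1/2-\delta]$ into
$$k=\left\lceil\frac{(1/2+\delta)L}{(2-\delta)r}\right\rceil$$
periods of equal length $h$. Whp, seaport 1 reaches a set $S_0$ of $\lceil L\rceil$ seaports by single services of cost at most $2L/\delta$ before time $\delta$.

Suppose that a set $S_{j-1}$ of $\nu\le n^{0.6}$ seaports has been reached before period $j$. Let $Z$ count the time feasible simple paths that start in $S_{j-1}$, do not return to it, consist of $r$ services of period $j$, and cost at most $r^2/h$. These services are independent of the earlier ones, and $\mathbb EZ=(1-o(1))\nu m$.

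The expected number of eligible services between two given seaports is $r^2/n$. Consider two paths whose union is connected and has $v$ seaports, $e\ge v-1$ services and $\sigma\in\{1,2\}$ starting points. The expected number of pairs of a given shape is $O(\nu^\sigma n^{v-\sigma-e})$. Summing over pairs with a common service gives $\operatorname{Var}Z=O(\nu)$. Two distinct paths with the same last seaport have $\sigma=2$ or $e\ge v$, so the expected number of such pairs is $O(\nu^2/n)$.

By the inequalities of Chebyshev and Markov, the paths reach at least $\nu m/2$ seaports with probability $1-O(1/\nu+\nu/n)$. Let $S_j$ consist of $\lceil e^{(2-\delta)r}\nu\rceil$ of them.

The sizes grow geometrically and stay below $n^{0.6}$, so the failure probabilities sum to $o(1)$. Hence whp at least $n^{1/2+\delta}$ seaports are reached by time $1/2-\delta$, each at cost at most
$$2L/\delta+kr^2/h=(1/8+O(\delta)+o(1))L^2.$$
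By time reversal, as many seaports can reach seaport 2 at such a cost after time $1/2+\delta$. Whp, the first set is joined to the second by a service of cost at most 1 with cutoff time in $(1/2-\delta,1/2+\delta)$. As $\delta$ is arbitrary, the result follows. □

## 3 Models with averaged timing constraints

A *clock* is a nondecreasing function from $[0,1]$ to $\mathbb R$. Let $g=(g_1,\dots,g_d)$ be a vector of clocks. From now on, $d\ge1$ is fixed, $\beta=1-2^{-d}$, and all constants depend only on $d$.

The variable $x_a$ is 1 if service $a$ is used and 0 otherwise. We write $\delta^+(i)$ and $\delta^-(i)$ for the services leaving and entering seaport $i$, and $x(S)=\sum_{a\in S}x_a$. The model $M(g)$ minimizes $\sum_a c_ax_a$ over binary vectors that satisfy, for all $i$ and $k$,

$$x(\delta^+(i))-x(\delta^-(i))=\mathbf 1_{i=1}-\mathbf 1_{i=2},\tag{1}$$

$$x(\delta^-(i))+\mathbf 1_{i=1}\le1,\tag{2}$$

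$$\sum_{a\in\delta^-(i)}g_k(l_a)x_a+g_k(0)\mathbf 1_{i=1}\le\sum_{a\in\delta^+(i)}g_k(l_a)x_a+g_k(1)\mathbf 1_{i=2}.\tag{3}$$

Every route satisfies these constraints. For $d=1$ and $g_1(t)=t$, constraints (3) are constraints (7) and (9) of [2], and $M(g)$ is *M1*.

The model $MT(g)$ contains in addition

$$\sum_{a\in\delta^-(i):\,l_a\ge t}x_a+\sum_{a\in\delta^+(i):\,l_a<t}x_a\le1\qquad\text{for all }i\text{ and }t\in[0,1],\tag{4}$$

$$x_a=0\quad\text{if }a\in\delta^+(i)\text{ and }i\text{ cannot be reached from 1 by time }l_a.\tag{5}$$

On our instances, inequalities (17)–(22) of [2] are of the form (4) or follow from (1) and (2), and (5) is the variable fixing rule of [2]. So for $d=1$ and $g_1(t)=t$, the model $MT(g)$ is *M1T*.

For example, suppose that half a unit arrives at a seaport at time 0.4, and a quarter unit leaves at each of the times 0.3 and 0.5. This satisfies (4), and it satisfies (3) for the clock $t$, although some cargo leaves before it arrives. It violates (3) for the clock that rounds down to multiples of 0.4.

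The example suggests the exponent $3/2$. A route has about $L$ legs, so its waits are of order $1/L$. Under averaging, time can move like a random walk without drift, and steps of order $L^{-1/2}$ keep it within the horizon. The cheapest service in a window of length $\omega$ costs about $1/\omega$, which gives $L^2$ in the first case and $L^{3/2}$ in the second.

The proofs use duality. A *potential* is a function $\varphi=\alpha+\sum_kb_kg_k$ with $\alpha\in\mathbb R$ and $b\ge0$. Potentials are nondecreasing.

**Proposition 2** *If potentials $\varphi_1,\dots,\varphi_n$ satisfy $\varphi_i(l_a)\le c_a+\varphi_j(l_a)$ for every service $a$ from $i$ to $j$, then $LP(M(g))\ge\varphi_1(0)-\varphi_2(1)$.*

*Proof* For every feasible $x$,
$$\sum_ac_ax_a\ge\sum_i\Big(\sum_{a\in\delta^+(i)}\varphi_i(l_a)x_a-\sum_{a\in\delta^-(i)}\varphi_i(l_a)x_a\Big)\ge\varphi_1(0)-\varphi_2(1).$$
The second inequality follows from (1) and (3). □

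## 4 Rounded clocks and a lower bound

Let $\varepsilon=\lceil L^{2^{-d}}\rceil^{-2^d}$ and $r_k=\varepsilon^{1-2^{-k}}$ for $0\le k\le d$. Then $L\le1/\varepsilon=O(L)$, each ratio $r_{k-1}/r_k$ is an integer, and $r_k^2=\varepsilon r_{k-1}$. The *rounded clocks* are
$$g_k(t)=r_k\lfloor t/r_k\rfloor\quad(1\le k<d),\qquad g_d(t)=t.$$
For these clocks, $M(g)$ is *M1* with $d-1$ additional constraints per seaport.

Put $g_0=0$ and $\xi_k=g_k-g_{k-1}\in[0,r_{k-1}]$. One may think of $\xi_1(t),\dots,\xi_d(t)$ as the digits of $t$. Define
$$G(t)=d+\sum_{k=1}^d\Big(\frac{\xi_k(t)^2}{r_{k-1}}+2g_k(t)\Big),\qquad \rho(s,t)=\sum_{k=1}^d\frac{(\xi_k(t)-\xi_k(s))^2}{r_{k-1}},$$
and $T_s(t)=G(t)-\rho(s,t)$.

We have $d\le G\le4d$ and $0\le\rho\le d$, so $T_s\ge0$. Also $T_s(s)=G(s)$. The terms of $T_s$ that are quadratic in $\xi_k(t)$ cancel, and the coefficient of $g_k$ is
$$2+2\xi_k(s)/r_{k-1}-2\xi_{k+1}(s)/r_k\ge0,$$
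where the last term is absent for $k=d$. Hence $T_s$ is a potential.

Observe that $\rho(s,t)=\varepsilon\sum_k((\xi_k(t)-\xi_k(s))/r_k)^2$ and that $\xi_k/r_k$ is an integer for $k<d$. Summing over the first $d-1$ digits and integrating over the last, we obtain for $y>0$
$$\int_0^1e^{-y\rho(s,t)}\,dt\le r_d\Big(1+\sqrt{\pi/(y\varepsilon)}\Big)^d.\tag{6}$$

**Proposition 3** *For the rounded clocks, whp $LP(M(g))=\Omega(L^{1+\beta})$.*

*Proof* Let $V=1/(\varepsilon r_d)\ge L^{1+\beta}$, and let $\delta\in(0,1)$ be a small constant. We grow a tree of labeled seaports, starting with the label $(\delta V,0)$ at seaport 1. Suppose that $i$ has label $(u,s)$. Every service $a\in\delta^+(i)$ with $c_a<uT_s(l_a)$ gives its destination the label $(u',l_a)$, where
$$u'=\frac{uT_s(l_a)-c_a}{G(l_a)}\le u-\frac{u\rho(s,l_a)+c_a}{4d}.$$

Assume for the moment that no seaport is labeled twice and that seaport 2 is not labeled. Set $\varphi_i=uT_s$ if $i$ has label $(u,s)$, and $\varphi_i=0$ if it has no label. The condition of Proposition 2 holds with equality for the services of the tree. For every other service $a$ leaving $i$, we have $\varphi_i(l_a)\le c_a$, and the condition holds because all $\varphi_j$ are nonnegative. Therefore $LP(M(g))\ge\delta VG(0)\ge\delta V$.

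It remains to justify the assumption. Until a seaport is repeated, the construction agrees with a branching process in which every individual has its own independent Poisson process of services, of intensity at most 1. Define the concave function
$$\Phi(u)=2^{d+2}d(d+2)\,\varepsilon^{-1}(u/V)^{2/(d+2)}.$$
For an individual with label $(u,s)$, put $v=u/V\le1$ and
$$\theta=\Phi'(u)/(4d)=2^{d+1}r_d\,v^{-d/(d+2)}.$$
By concavity, its children satisfy $\Phi(u')\le\Phi(u)-\theta(u\rho(s,l_a)+c_a)$. Since $\theta u\varepsilon=2^{d+1}v^{2/(d+2)}$ and $\pi<2^{d+1}$, inequality (6) gives
$$\mathbb E\sum_{\text{children}}e^{\Phi(u')}\le e^{\Phi(u)}\,\theta^{-1}r_d\,\big(2v^{-1/(d+2)}\big)^d=\tfrac12e^{\Phi(u)}.$$

Summing over generations, the expected number of individuals is at most $2e^{\Phi(\delta V)}$. Choose $\delta$ so that $\Phi(\delta V)\le L/3$. Then whp there are at most $n^{0.4}$ individuals. Each child receives a uniformly random seaport other than that of its parent. Given this bound on the size, a seaport is repeated, or seaport 2 is drawn, with probability $O(n^{-0.2})$. □

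## 5 Barriers for arbitrary clocks

The proof above uses a function $G$ that is touched from below at every time by a potential, which falls away from $G$ quickly. In this section, we show that no $d$ clocks allow a faster fall.

Let $\Delta=\{b\in\mathbb R^d:b\ge0,\ \sum_kb_k\le1\}$, and let $\mathbb B$ be the Euclidean unit ball. We use John's theorem [14]: every convex body $K\subset\mathbb R^d$ satisfies $z+F\subseteq K\subseteq z+dF$ for some point $z$ and some ellipsoid $F$ centered at the origin.

The first result is a packing bound. Its proof follows the method of cap coverings [3], pairs each region with a polar region as in [1], and uses Minty's parametrization of monotone relations [15].

**Proposition 4** *Let $y_1\le\dots\le y_m$ be points of $[0,1]^d$, ordered in every coordinate. Let $f_i(b)=\langle b,y_i\rangle-G_i$ with $G_i\in\mathbb R$, and let $0<\lambda\le1$. Suppose that for each $i$ there is $b^i\in\Delta$ with $f_i(b^i)\ge f_j(b^i)+\lambda$ for all $j\ne i$. Then $m=O(\lambda^{-\beta})$.*

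*Proof* Assume $m\ge2$. The function $\psi_i=f_i-\max_{j\ne i}f_j$ is concave and $\psi_i(b^i)\ge\lambda$. So $K_i=\{b\in2\mathbb B:\psi_i(b)\ge\lambda/2\}$ is a convex body. Let $F_i$ be its ellipsoid from John's theorem, and let $\|\cdot\|_i$ be the norm with unit ball $F_i$. The diameter of $K_i$ in this norm is at most $2d$.

Take $b\in K_i$ and $b'\in K_j$ with $i\ne j$. Put $D=f_i(b)-f_j(b)$ and $D'=f_j(b')-f_i(b')$. Both are at least $\lambda/2$, and $\psi_i(b')=-D'$. By concavity, $K_i$ contains $b^i+\frac{\lambda}{6D'}(b'-b^i)$. Hence
$$\|b-b'\|_i\le2d+12dD'/\lambda\le16dD'/\lambda.$$
In the same way, $\|b-b'\|_j\le16dD/\lambda$.

Let $H_i=\frac{\lambda}{32d}F_i^\circ$, where $F_i^\circ$ is the polar ellipsoid. Since $\langle b-b',y_i-y_j\rangle=D+D'$, all $v\in H_i$ and $v'\in H_j$ satisfy
$$\langle b-b',(y_i+v)-(y_j+v')\rangle\ge(D+D')/2>0.\tag{7}$$

For $0<R\le1$, define
$$Y_i(R)=K_i+R^{-1}y_i+(R^{-1}H_i\cap\mathbb B).$$
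These sets are pairwise disjoint, because a common point would make the left side of (7) equal to $-R|b-b'|^2$. As the $y_i$ are ordered, they can be covered by $O(1/R)$ balls of radius $R$. So the sets $Y_i(R)$ lie in $O(1/R)$ balls of radius 4, and
$$\sum_i\operatorname{vol}Y_i(R)=O(1/R).\tag{8}$$

Put $\eta=\lambda^{2^{-d}}$ and $R_h=\lambda\eta^{-2^h}\le1$ for $0\le h\le d$. Let $w_1\ge\dots\ge w_d$ be the semi-axes of $F_i$. The *type* of $i$ is the largest $h\in\{0,\dots,d\}$ such that $w_k\ge\eta^{2^{k-1}}$ for all $k\le h$.

If $i$ has type $h$, then $w_k<\lambda/R_h$ for all $k>h$. So $R_h^{-1}H_i\cap\mathbb B$ contains a ball of radius $1/(32d)$ in the span of the last $d-h$ axes. Adding the section of $F_i$ by the span of its first $h$ axes gives
$$\operatorname{vol}Y_i(R_h)=\Omega(w_1\cdots w_h)=\Omega(\eta^{2^h-1}).$$
By (8), the number of indices of type $h$ is $O(R_h^{-1}\eta^{1-2^h})=O(\eta/\lambda)=O(\lambda^{-\beta})$. There are $d+1$ types. □

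Next, we construct a *barrier*: a function that lets us move within a fixed set of times, through wide windows, while losing little potential. We obtain it as an additive eigenvector of a monotone map, in the spirit of nonlinear Perron–Frobenius theory [12].

**Proposition 5** *There are constants $Q$ and $C$ with the following property. For any $d$ clocks, any closed interval $J\subseteq[0,1]$ of positive length and any $0<\mu\le1/8$, there exist*

- *a set $E\subseteq J$ that is a finite union of disjoint intervals, called cells,*
- *a function $G$ on $E$ with minimum 0 that is constant on each cell, and*
- *for each cell, a list of at most $Q$ unions of cells, each of measure at least $\mu|J|$,*

*such that the following holds. If a potential $\varphi$ grows by at most $B$ on $J$ and $s\in E$, then some set $U$ in the list of the cell of $s$ satisfies*
$$\varphi(t)-BG(t)\ge\varphi(s)-BG(s)-CB\mu^{1/\beta}\qquad\text{for all }t\in U.\tag{9}$$

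*Proof* Shift and scale the clocks so that on $J$ each one grows from 0 to 1 or is identically 0. On $J$, the potential $\varphi$ is then a constant plus $B\langle b,g\rangle$ for some $b\in\Delta$.

Divide $J$ into $m_0=\lceil2d/\mu^2\rceil$ equal intervals. The cells are those on whose closure $\sum_kg_k$ grows by at most $\mu^2$. Their number $m$ is at least $m_0/2$. Let $y_i$ be the value of $g$ at the left end of cell $i$, and let $p=\lceil\mu m_0\rceil\le2\mu m_0\le m$.

For $G\in[0,1]^m$, let $f_i(b)=\langle b,y_i\rangle-G_i$. Let $f(b)$ be the largest and $q(b)$ the $p$-th largest of these numbers. Define
$$(\mathcal TG)_i=\max_{b\in\Delta}\big(\langle b,y_i\rangle-q(b)\big).$$
The map $\mathcal T$ is continuous, and any two entries of $\mathcal TG$ differ by at most 1. By Brouwer's theorem, the map $G\mapsto\mathcal TG-\min_i(\mathcal TG)_i$ has a fixed point in $[0,1]^m$. We take this fixed point as $G$. Its minimum is 0, and there is $\lambda_0\in[0,2]$ such that
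$$\max_{b\in\Delta}(f_i(b)-q(b))=\lambda_0\qquad\text{for all }i.$$
Thus $f\le q+\lambda_0$ on $\Delta$, and for each $i$ there is $b^i\in\Delta$ with $f_i(b^i)=f(b^i)=q(b^i)+\lambda_0$.

We first bound $\lambda_0$. For each $i$, join $i$ to all $j\ne i$ with $f_j(b^i)>q(b^i)$. There are fewer than $p$ such $j$, so the resulting graph has average degree at most $2p-2$. By Turán's theorem, it has an independent set of size at least $m/(2p)\ge1/(8\mu)$. If $\lambda_0>0$, Proposition 4 applies to this set with margin $\lambda_0/2$. Hence $\lambda_0\le\lambda$, where $\lambda$ is a suitable positive constant times $\mu^{1/\beta}$.

For $b\in\Delta$, let $U(b)$ be the union of $p$ cells with the largest values $f_j(b)$. Its measure is at least $\mu|J|$, and each of its cells satisfies $f_j(b)\ge f(b)-\lambda$.

Now fix a cell $i$. The function $u=f-f_i$ is convex and nonnegative, and $u(b^i)=0$. Apply John's theorem to the convex body $K=\{b\in\Delta:u(b)\le\lambda\}$ to obtain $z$ and $F$. Let $\|\cdot\|$ be the norm with unit ball $F$, and let
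$$S=\{b\in\Delta:\|b-z\|=5d\}.$$
A point of $S$ is at distance at least $4d$ from $b^i$, whereas $K$ has diameter at most $2d$. By convexity, $u\ge2\lambda$ on $S$.

Take a maximal $1/2$-separated subset $S_0$ of $S$. It has at most $(20d+1)^d$ points. The list of cell $i$ consists of $U(z)$ and the sets $U(b_0)$ for $b_0\in S_0$.

Let $b\in\Delta$. We show that, for some set in the list, all of its cells $j$ satisfy
$$f_j(b)-f_i(b)\ge-(20d+1)\lambda.\tag{10}$$
Write $\ell=f_j-f_i$. This function is affine, and $\ell\le u\le\lambda$ on $z+F$.

If $\|b-z\|\le10d$, choose $U(z)$, so that $\ell(z)\ge-\lambda$. Writing $b=z-10d\,v$ with $v\in F$, we get
$$\ell(b)=(10d+1)\ell(z)-10d\,\ell(z+v)\ge-(20d+1)\lambda.$$

Otherwise, $b-z=\tau(b'-z)$ with $b'\in S$ and $\tau>2$. Choose $U(b_0)$, where $b_0\in S_0$ and $\|b_0-b'\|\le1/2$. Then $\ell(b_0)\ge u(b_0)-\lambda\ge\lambda$. The vector $v=\tau(b_0-b')/(\tau-1)$ lies in $F$, and $b=\tau b_0-(\tau-1)(z+v)$. Therefore $\ell(b)\ge\tau\lambda-(\tau-1)\lambda>0$.

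This proves (10). Finally, $\varphi$ varies by at most $B\mu^2\le B\mu^{1/\beta}$ on the closure of a cell, so (10) implies (9). □

## 6 An upper bound and a comparison of the models

A dual solution may depend on the whole timetable. So we need an expansion property that holds however the windows are selected from their lists.

Let $\nu=\lceil L^{5/4}\rceil$. Fix an interval $J$. For every round $k\ge1$ and time $s$, fix a list of at most $Q$ subsets of $[0,1]$, called *windows*, each of measure at least $\omega$. We assume that the lists are measurable in $s$ and do not depend on the timetable. Put
$$\kappa_0=100\nu/|J|,\qquad\kappa_1=100\ln(4Q)/\omega,$$
and suppose that both are at most $\Lambda$.

A *rule* selects, for each round $k$, seaport $h$ and time $s$, a window from the list of $(k,s)$. A walk $a_0,a_1,\dots$ *follows the rule* if it satisfies two conditions:

- The service $a_0$ has cutoff time in $J$ and cost at most $\kappa_0$.
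- For $k\ge1$, the service $a_k$ has cost at most $\kappa_1$, and its cutoff time lies in the window selected for $(k,h,l_{a_{k-1}})$, where $h$ is the seaport that $a_k$ leaves.

Such a walk need not be time feasible.

**Proposition 6** *For large $n$, each of the following statements holds with probability at least $1-1/n$.*

*(a) For every seaport $i$, every set $X$ of at most $\nu$ seaports and every rule, at least $n/200$ seaports are reached from $i$ by walks that follow the rule, have at most $2L$ services and enter no seaport of $X$.*

*(b) For any two sets of at least $n/200$ seaports, there is a service from the first to the second with cutoff time in $J$ and cost at most $\kappa_0$.*

*Proof* Statement (b) fails with probability at most $4^ne^{-\Omega(\nu n)}$.

For (a), fix $i$ and put $\nu_k=2^k\nu$. We construct disjoint sets $S_k'$ of $2\nu_k$ seaports other than $i$, each seaport with a designated incoming service. Ties are broken in a fixed way. The set $S_0'$ consists of seaports reached by the services that are eligible as $a_0$.

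A *choice* at stage $k$ consists of a subset $S_k\subseteq S_k'$ of size $\nu_k$ and, for each of its members, a window from the list given by round $k+1$ and the cutoff time of its designated service. There are at most $(4Q)^{\nu_k}$ choices, which we identify by their indices. After the choice, we expose the services of cost at most $\kappa_1$ that leave $S_k$ in the chosen windows. We let $S_{k+1}'$ consist of $4\nu_k$ new seaports reached by them. We stop at the first stage with $\nu_k\ge n/200$.

Fix a sequence of choices up to a stage $k$ with $\nu_k<n/200$. No service leaving $S_k$ has been exposed before. Hence the number of services exposed now is Poisson with mean at least $99\nu_k\ln(4Q)$. Reveal their destinations one by one. Until $4\nu_k$ new seaports have been found, each destination is new with probability at least $0.9$.

A Poisson variable with mean $y$ is at most $y/2$ with probability at most $e^{-y/8}$. So this stage fails with probability at most $(4Q)^{-10\nu_k}$. Likewise, the construction of $S_0'$ fails with probability at most $e^{-10\nu}$.

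There are at most $(4Q)^{2\nu_k}$ sequences of choices up to stage $k$. Thus the probability that the construction fails for some $i$ and some sequence of choices is at most
$$n\Big(e^{-10\nu}+\sum_{k\ge0}(4Q)^{-8\nu_k}\Big)\le1/n.$$

Given $X$ and a rule, choose $S_k\subseteq S_k'\setminus X$ at every stage and select the windows by the rule. The last set $S_k$ has at least $n/200$ seaports, and $k+1\le2L$. □

**Proposition 7** *For any $d$ clocks, which may depend on $n$ but not on the timetable, whp $LP(MT(g))=O(L^{1+\beta})$. The constant does not depend on the clocks.*

*Proof* We first fix the events that we need. Let $k^*=\lceil(\ln L)/7\rceil$, so that
$$3^{k^*}=O(L^{0.16})\qquad\text{and}\qquad(3/100)^{k^*}\le L^{-1/2}.$$
For $0\le k\le k^*$, the *intervals of depth $k$* are the $3^k$ equal closed subintervals of $[1/2,1]$. For each such interval $I$, and also for $I=[0,1/2]$, divide the middle third of $I$ into five equal consecutive parts $J_1,\dots,J_5$. We apply Proposition 6(a) with $J=J_1$ and two systems of lists.

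(i) The only window in round $j$ is the $j$-th of $\lceil2L\rceil$ equal consecutive parts of $J_2$. Later rounds are not used. Here $\kappa_1=O(3^kL)$.

(ii) The lists are those of Proposition 5 for $J_2$ and $\mu=\delta L^{-\beta}$, where $\delta$ is a small constant. In round 1, and for times outside $E$, we use the list of a fixed time $s_0\in E$ with $G(s_0)=0$. Here $\kappa_1=O(3^kL^\beta)$.

In both cases $\kappa_0=O(3^kL^{5/4})$, and the cost limits are below $\Lambda$ for large $n$. We also apply the time reversals of (i) and (ii) with $J_5$ and $J_4$ in place of $J_1$ and $J_2$. Under time reversal, a clock or potential $\varphi(t)$ becomes $-\varphi(1-t)$. Finally, we apply Proposition 6(b) with $J=J_3$. These are $O(L)$ events, so whp they all hold. The rest of the proof is deterministic.

Combining (i), its reversal and the connecting service gives the following fact.

(∗) For any seaports $i,j$ and any set $X$ of at most $\nu$ seaports, there is a time feasible walk from $i$ to $j$ with cutoff times in $I$ and no intermediate seaport in $X$. It has $O(L)$ services and costs $O(3^kL^2)$.

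In particular, every seaport is reachable from seaport 1 by time $1/2$.

Consider the linear program that uses only the services with $l_a\ge1/2$ that neither enter seaport 1 nor leave seaport 2. Its constraints are $x\ge0$, (1), (3), and $x(\delta^+(i))\le1/2$ for $i\ge3$. Its solutions satisfy (2), (4), (5) and $x\le1$. So it suffices to bound its optimal value.

The dual variables are potentials $\varphi_i$ and numbers $\gamma_i\ge0$, with $\gamma_1=\gamma_2=0$. The dual maximizes
$$\varphi_1(0)-\varphi_2(1)-\Gamma/2,\qquad\text{where }\Gamma=\sum_i\gamma_i,$$
subject to $\varphi_i(l_a)\le c_a+\gamma_i+\varphi_j(l_a)$ for each retained service $a$ from $i$ to $j$. The zero solution is dual feasible. By duality, a bound on all dual values shows that the primal is feasible and has at most that value.

Fix a feasible dual solution. Let $X$ consist of seaports 1 and 2 and the $\nu-2$ other seaports with the largest $\gamma_i$. Let $P$ be the set of remaining seaports, and put $\sigma=\Gamma/(\nu-2)$. Every service with $l_a\ge1/2$ from $i\in P\cup\{1\}$ to $j\in P\cup\{2\}$ satisfies
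$$\varphi_i(l_a)\le c_a+\sigma+\varphi_j(l_a).\tag{11}$$

For $I=[s,t]$, define
$$W(I)=\max\{\varphi_i(s)-\varphi_j(t):i\in P\cup\{1\},\ j\in P\cup\{2\}\}.$$
Let $W_k$ be the maximum of 0 and the values $W(I)$ over the intervals of depth $k$. Summing (11) along the walks in (∗) gives
$$W_k=O\big(3^k(L^2+L\sigma)\big).\tag{12}$$

We now improve this estimate. Let $I=[s,t]$ have depth $k<k^*$, and suppose that $W(I)>0$ is attained by $i$ and $j$. Let $[s',t']$ be the middle third of $I$. For $h\in P$,
$$\varphi_h(t')-\varphi_h(s')=\big(\varphi_i(s)-\varphi_h(s')\big)+\big(\varphi_h(t')-\varphi_j(t)\big)-W(I)\le2W_{k+1}.$$
So Proposition 5 applies to all these potentials with $B=2W_{k+1}$.

In system (ii), use the rule that selects at each seaport $h\in P$ the window given by (9) for $\varphi_h$ and the arrival time. In round 1, use $s_0$ in place of the arrival time. The other selections are arbitrary.

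Take a walk from $i$ that follows this rule and enters no seaport of $X$. The first seaport $h$ that it enters satisfies
$$\varphi_h(s_0)-BG(s_0)=\varphi_h(s_0)\ge\varphi_i(s)-\kappa_0-\sigma,$$
by (11) and monotonicity. By (9) and (11), each further service lowers the value of $\varphi_h-BG$, taken at the current seaport and arrival time, by at most $\kappa_1+\sigma+CB\mu^{1/\beta}$.

Since $G\ge0$ and potentials are nondecreasing, at least $n/200$ seaports $h\in P$ satisfy $\varphi_h\ge\varphi_i(s)-D$ throughout $J_3$, where
$$D=\kappa_0+2L\big(\kappa_1+\sigma+CB\mu^{1/\beta}\big).$$
By time reversal, at least $n/200$ seaports $h'\in P$ satisfy $\varphi_{h'}\le\varphi_j(t)+D$ throughout $J_3$. Proposition 6(b) and (11) now give $W(I)\le2D+\kappa_0+\sigma$.

We have $L\mu^{1/\beta}=\delta^{1/\beta}$. Choose $\delta$ so that $8C\delta^{1/\beta}\le1/100$. As $1+\beta\ge3/2$, we obtain
$$W_k\le W_{k+1}/100+O\big(3^k(L^{1+\beta}+L\sigma)\big).$$
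Iterating up to depth $k^*$ and using (12) there, we get
$$W_0=O\big(L^{1+\beta}+L\sigma+L^{-1/2}L^2\big)=O(L^{1+\beta}+L\sigma).$$

Finally, $\varphi_1(0)-\varphi_2(1)\le W_0$ and $L\sigma=O(L^{-1/4}\Gamma)$. For large $n$, the dual value is therefore at most $W_0-\Gamma/2=O(L^{1+\beta})$. □

The following theorem collects the comparisons.

**Theorem 1** *Consider the random instances of Sect. 2, and fix $d\ge1$.*

*(a) Whp, $OPT=LP(M2)=(1/4+o(1))(\ln n)^2$, whereas $LP(M1)$ and $LP(M1T)$ are both $\Theta((\ln n)^{3/2})$.*

*(b) For the $d$ rounded clocks, whp $LP(M(g))$ and $LP(MT(g))$ are both $\Theta((\ln n)^{2-2^{-d}})$.*

*(c) For any $d$ clocks chosen independently of the timetable, whp $LP(M(g))\le LP(MT(g))=O((\ln n)^{2-2^{-d}})$.*

*Proof* Part (c) is Proposition 7. Together with Proposition 3, it gives (b). For $d=1$, the rounded clock is $g_1(t)=t$, so (a) follows from (b) and Proposition 1. □

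Some restriction on the clocks is needed in (c). Suppose that each seaport may use its own clock, chosen after the timetable is known. Give seaport $i$ the clock whose value at $t$ is the least cost of reaching seaport 2 from $i$ at time $t$, truncated at $OPT$. The proof of Proposition 2 then shows that one constraint per seaport already yields the bound $OPT$.

## 7 Conclusion

We determined the order of the bound given by averaged timing constraints for one commodity on a random timetable. The compact model of Ayar and Yaman sees a cost of order $(\ln n)^{3/2}$ where the true cost is of order $(\ln n)^2$, and its valid inequalities do not change this order. Each additional clock can halve the remaining gap in the exponent. Rounded clocks achieve this, and no common clocks chosen in advance do better.

We have not determined the leading constants of these bounds. Our analysis also does not cover positive travel times, stocking costs, binding capacities, or clocks that differ between seaports but are chosen in advance. Since the results are asymptotic, a computational study would be needed to tell whether rounded clocks are useful on networks of the size considered in [2].
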